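# Bayesian Adaptive Thin-Plate Splines on a Lattice Compete With Every Variance Field

Claude

*Autonomous unpublished manuscript*

The Bayesian adaptive thin-plate spline (BATS) gives each Laplacian increment of a surface its own variance and places a first-order Gaussian Markov random field on the log variances. We prove an optimality property of this hyperprior. We assume one Gaussian observation at each of the $n$ sites of a dyadic square lattice, a surface with bounded increments, and Pareto-type priors on both smoothing parameters. The error variance is unknown. At every such surface, the predictive regret of BATS is at most a constant times that of any other hyperprior on the variances, even one chosen with knowledge of the surface, plus $O(\log n)$. No exchangeable hyperprior has this property, and BATS loses it if the second smoothing parameter has a fixed inverse gamma prior. The oracle quantity that governs the regret also bounds the squared error of the posterior. It follows that BATS adapts at the minimax rate, with no logarithmic loss, to pixel averages of bounded functions in the Besov classes $B^s_{p,\infty}$ with $0<s<2$ and $1/p<(s+1)/2$.

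**Key Words:** Gaussian free field; Multiplicative chaos; Oracle inequality; Posterior contraction; Spatially adaptive.

## 1. INTRODUCTION

Surfaces met in spatial statistics are often flat in some regions and rough in others, and a smoother with one tuning constant cannot serve both. A common remedy is to let the roughness penalty vary with location. Suppose that

$$y_x=z_x+\varepsilon_x,\qquad \varepsilon_x\overset{\text{iid}}{\sim}N(0,\sigma^2),\tag{1.1}$$

is observed at the $n$ sites of a square lattice. The weighted thin-plate spline is

$$\arg\min_z\Big[\sum_x\frac{(y_x-z_x)^2}{\sigma^2}+\sum_x\frac{(Bz)_x^2}{v_x}\Big],\tag{1.2}$$

where $B$ is a discrete Laplacian and $v$ is a *variance field*. It is the posterior mean under a nonstationary Gaussian Markov random field (GMRF).

Yue and Speckman (2010) proposed to learn $v$ by giving $\log v$ a first-order intrinsic GMRF prior, and called the result BATS. They proved posterior propriety and reported good performance in simulations. Two questions underlie their proposal. The first is whether a variance field with as many coordinates as there are observations can be learned well enough from one realization. The second is which hyperprior to use. They adopted the first-order field largely for convenience, argued that independent weights are inadequate, and suggested that a richer process might be more flexible.

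We answer both questions for a completely observed dyadic lattice, surfaces with bounded increments $Bz$, and Pareto-type priors on the two smoothing parameters. To each surface $z_0$ we attach a number $K(z_0)$, the marginal likelihood cost of its best variance field.

- The squared error of the BATS posterior is at most of order $K(z_0)+\log n$ (Theorem 1). The best field need not be smooth, and not knowing it costs no logarithmic factor.
- The predictive regret of BATS obeys the same bound, and no hyperprior on $v$ improves on it by more than a constant factor and a term of order $\log n$ (Theorem 2). This holds at each surface separately.
- Every exchangeable hyperprior loses a factor $\log n/\log\log n$ at some surface. A fixed inverse gamma prior on the second smoothing parameter loses a power of $n$ (Theorem 3).

The argument is specific to two dimensions, where the first-order GMRF is the discrete Gaussian free field and its energy is scale invariant. A variance field can be traded for a quadtree mesh with about as many cells as its log determinant. The logarithm of the mesh width has bounded energy per cell. The hyperprior therefore charges no more, in order, than the marginal likelihood already does.

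Two obstacles stand between this observation and a proof. The exponential of a free field is a discrete multiplicative chaos (see Rhodes and Vargas 2014) and does not stay near any smooth function, so we must show that such irregular variances smooth as well as regular ones. Also, Pareto tails are too heavy for the usual sieve argument. We keep the prior mass and testing scheme of Ghosal, Ghosh, and van der Vaart (2000), but construct one test that works against all variance fields at once.

Most theory for Bayesian spatial adaptation concerns series priors. Linear estimators miss the minimax rate over Besov classes with $p<2$ (Donoho and Johnstone 1998), and Gaussian priors share this defect (Agapiou and Wang 2024). Gao and Zhou (2016) obtained adaptation without logarithms for homogeneous smoothness. In white noise, Agapiou and Savva (2024) obtained it for $p<2$ when the tail exponent of the prior equals $p$, and Dolera, Favaro, and Giordano (2024) removed logarithms for Laplace priors tuned to the smoothness. Heavy-tailed series priors adapt up to logarithmic factors (Agapiou and Castillo 2024; Agapiou, Castillo, and Egels 2026). Ročková and Rousseau (2024) proved locally adaptive rates for curves, and Pyeon, Lim, and Jeong (2026) proved near-oracle rates for splines on random triangulations.

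Less is known when nonstationarity comes from a latent field. Osborne and Teckentrup (2023) gave rates for nonstationary and deep Gaussian processes, which are not optimal for noisy data. Mascaretti and Kowal (2026) studied dependent log variances on graphs and proved propriety and conditional shrinkage properties. We know of no earlier convergence rate for BATS, and of no earlier comparison of a variance hyperprior with all others at every surface.

Section 2 describes the model and bounds the posterior error. Section 3 compares hyperpriors, Section 4 gives applications, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2. ADAPTIVE THIN-PLATE SPLINES AND THEIR ORACLE

### 2.1 THE MODEL ON A LATTICE

Let $\Lambda=\{1,\dots,m\}^2$ with $m=2^J$ and $n=m^2$. Write $o=(1,1)$ and $\Lambda^\circ=\Lambda\setminus\{o\}$. Let $L$ and $M$ be the graph Laplacians (degree minus adjacency, four nearest neighbors) of $\Lambda$ and $\Lambda^\circ$. The boundary-corrected operator $B$ of Yue and Speckman (2010) is $-L$ with the row of $o$ deleted. BATS combines (1.1), where $\sigma^2=1/\tau$, with a flat prior on the average of $z$ and

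$$(Bz)_x\mid v\overset{\text{ind}}{\sim}N(0,v_x),\qquad v_x=\delta^{-1}e^{-\gamma_x},\qquad x\in\Lambda^\circ,\tag{2.1}$$

$$[\gamma\mid\eta]\propto\eta^{(n-2)/2}\exp\Big(-\frac\eta2\gamma'M\gamma\Big)I_{(\mathbf 1'\gamma=0)}.\tag{2.2}$$

### 2.2 HYPERPRIORS

As in their article, $[\tau]\propto1/\tau$, and the smoothing parameters $\xi_1=\delta/\tau$ and $\xi_2=\eta/\delta$ have a proper prior that does not involve $\tau$. We assume the following for some constant $A_0$.

**(H)** The density of $(\log\xi_1,\log\xi_2)$ is at least $n^{-A_0}$ on $[-4\log n,4\log n]^2$.

Independent Pareto priors $[\xi]=c/(c+\xi)^2$ with fixed $c$ satisfy (H). So does a Pareto prior on $\xi_1$ combined with an inverse gamma prior of scale $n^{-4}$ on $\xi_2$.

Yue and Speckman recommended two Pareto priors whenever their propriety theorem allowed it. With one observation per site, that theorem needs a negative moment of $\xi_2$, which led them to the inverse gamma. We show in Section A.4 that any proper prior on $(\xi_1,\xi_2)$ gives a proper posterior for almost every $y$, so the Pareto choice is available here too.

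The true error variance may be any number in $[1/n,n]$. We choose units in which it equals one. This rescales $\xi_2$ and leaves (H) valid on $[-3\log n,3\log n]^2$. The true surface is $z_0$, and $\mathbb P_0,\mathbb E_0$ refer to $y\sim N(z_0,I)$. The prior is denoted by $\Pi$, and $\hat z$ is the posterior mean, that is, the posterior average of the splines (1.2).

### 2.3 THE BEST VARIANCE FIELD

Let $\mathcal H$ be the space of vectors on $\Lambda$ that sum to zero. BATS is equivariant under the addition of constants, so we take $z_0\in\mathcal H$. With $e_x$ the unit vector at $x$, put

$$Gw=L^+\{w-(\mathbf 1'w)e_o\}.$$

This is the element of $\mathcal H$ whose Laplacian agrees with $w$ on $\Lambda^\circ$. Given $v$, the centered surface has covariance $\Sigma_v=G\operatorname{diag}(v)G'$, where $v_o=0$ by convention. Define

$$\Psi(v)=\log\det(I+\Sigma_v),\qquad\beta(v)=z_0'(I+\Sigma_v)^{-1}z_0,\qquad \mathrm{df}(v)=\operatorname{tr}\Sigma_v(I+\Sigma_v)^{-1},$$

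and

$$K=K(z_0)=\min_{0\le v\le1}\{\Psi(v)+\beta(v)\},\qquad R=K+6\log n.\tag{2.3}$$

Up to an additive constant, $\Psi+\beta$ is minus twice the log marginal likelihood of $v$ at noise-free data. For a single Gaussian prior, closely related quantities appear in van der Vaart and van Zanten (2008) and Seeger, Kakade, and Foster (2008). When $Bz_0$ is bounded, removing the cap $v\le1$ does not change the order of $R$ (Facts 2 and 3).

The risk of (1.2) with $\sigma=1$ is at most $1+\Psi(v)+\beta(v)$. Note, however, that $K$ is a likelihood oracle. For very smooth surfaces it can exceed the smallest risk of (1.2), as happens already with one scale parameter (Szabó, van der Vaart, and van Zanten 2013).

We also need a geometric measure of complexity. The *dyadic squares* are obtained by quartering $\Lambda$ repeatedly, down to single sites. A dyadic square $Q$ has side $\ell_Q$ and $|Q|=\ell_Q^2$ sites, and $v(Q)=\sum_{x\in Q}v_x$. Call $Q$ *heavy* if $|Q|v(Q)\ge1$ and *light* otherwise, and let

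$$N(v)=1+\#\{\text{heavy dyadic squares}\}.\tag{2.4}$$

### 2.4 POSTERIOR ERROR

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $A_0$ and on the fixed parameters named in each statement, such as $V$ below. We take $n$ larger than a constant of the same kind.

**Theorem 1.** *Consider* (1.1), (2.1), *and* (2.2) *with* $[\tau]\propto1/\tau$ *and* (H).

(a) *If* $\|Bz_0\|^2\le V^2n$, *then*

$$\mathbb E_0\,\Pi\{\|z-z_0\|^2+N(v)>CR\mid y\}\le Ce^{-R},\qquad \mathbb E_0\|\hat z-z_0\|^2\le CR.$$

(b) *If* $\|Bz_0\|_\infty\le V$ *and* $K\ge C\log n$, *then*

$$\mathbb E_0\,\Pi\{\|z-z_0\|^2+N(v)\le cK\mid y\}\le Ce^{-R},\qquad \mathbb E_0\int\|z-z_0\|^2\,d\Pi(z\mid y)\ge\frac{cK}{\log n}.$$

Under the conditions of (b), the posterior squared error plus the complexity of the fitted variance field has exact order $K(z_0)$. The error alone is determined within one logarithm.

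## 3. COMPARISONS WITH OTHER HYPERPRIORS

### 3.1 OPTIMALITY AT EVERY SURFACE

Keep the first-stage model $(Bz)_x\mid v\sim N(0,v_x)$, and let $\Pi'$ be any probability distribution for $(\sigma,v)$. Examples are conditional autoregressive, Matérn, or spline models for $\log v$, independent weights, and a point mass chosen by someone who knows $z_0$.

Let $p_{\Pi'}$ be the resulting marginal density of the centered data, and $p_0$ their true density. The *regret* is

$$\operatorname{Reg}(\Pi';z_0)=\mathbb E_0\log(p_0/p_{\Pi'}).$$

It is the expected excess logarithmic score when the contrasts are predicted one after another. Differences of regrets are expected log Bayes factors. To compare proper models, let $\Pi_B$ be the BATS prior with $\log\tau$ uniform on $[-2\log n,2\log n]$.

**Theorem 2.** *Assume* (H) *and* $\|Bz_0\|_\infty\le V$. *For every* $\Pi'$,

$$\operatorname{Reg}(\Pi_B;z_0)\le C(K+\log n),\qquad \operatorname{Reg}(\Pi';z_0)\ge cK-C\log n.$$

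*In particular,* $\operatorname{Reg}(\Pi_B;z_0)\le C\{\operatorname{Reg}(\Pi';z_0)+\log n\}$.

A richer process for the log variances can therefore improve the constant, or a regret of order $\log n$, and nothing more.

### 3.2 TWO INGREDIENTS THAT CANNOT BE DROPPED

**Theorem 3.** *Let the true error variance be one. In each part below there is a surface with* $\|Bz_0\|_\infty\le1$ *that has the stated properties.*

(a) $K(z_0)\le C\sqrt n\log\log n$, *while* $\operatorname{Reg}(\Pi';z_0)\ge c\sqrt n\log n$ *for every* $\Pi'$ *under which* $(v_x)_{x\in\Lambda^\circ}$ *is exchangeable.*

(b) $K(z_0)\le C\log n$, *while* $\operatorname{Reg}(\Pi';z_0)\ge cn^{1/3}$ *whenever* $\Pi'$ *is given by* (2.1) *and* (2.2), *proper priors on* $\tau$ *and* $\xi_1$, *and an inverse gamma prior with fixed shape and scale on* $\xi_2$.

Part (a) covers independent gamma weights of the kind used by Brezger, Fahrmeir, and Hennerfeind (2007), and the Laplace and horseshoe scales of Faulkner and Minin (2018), when these are attached to $B$. Their global parameters may have any prior. This gives a precise form to the case made by Yue and Speckman for dependent weights.

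Part (b) shows that an inverse gamma prior is compatible with Theorem 2 only if its parameters change with the lattice. Yue and Speckman calibrated its scale from the data, and we do not analyze that rule.

## 4. APPLICATION TO INHOMOGENEOUS SURFACES

### 4.1 KRIGING WITH AN UNKNOWN VARIANCE FIELD

If the surface is drawn from a nonstationary GMRF, kriging with the true $v$ has risk $1+\mathrm{df}(v)$.

**Corollary 1.** *Assume* (H), *let* $0\le v\le1$ *be arbitrary, and let* $z_0\sim N(0,\Sigma_v)$. *Then*

$$\mathbb E\|\hat z-z_0\|^2\le C\{\Psi(v)+\log n\}\le C\{1+\mathrm{df}(v)\}\log n.$$

One realization is thus enough to come within a logarithm of kriging with known covariance, with no regularity assumption on $v$.

### 4.2 MINIMAX RATES

**Corollary 2.** *Assume* (H).

(a) *If* $\|Bz_0\|_\infty\le V$, *then* $\mathbb E_0\|\hat z-z_0\|^2\le C\{n^{1/3}\|Bz_0\|_1^{2/3}+\log n\}$.

(b) *Let* $0<s<2$ *and* $1/p<(s+1)/2$. *Suppose that* $f$ *has supremum norm and* $B^s_{p,\infty}(\mathbb R^2)$ *norm at most* $V$, *and that the true surface consists of the averages of* $f$ *over the* $n$ *pixels of the unit square. Then*

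$$n^{-1}\mathbb E_0\|\hat z-z_0\|^2\le Cn^{-s/(s+1)}.$$

*In both parts the posterior contracts at the same rate.*

The seminorm in (a) is essentially the Laplacian penalty of graph trend filtering (Wang et al. 2016). It is $O(1)$ for the grid values of a $C^2$ function, which gives the mean squared error $n^{-2/3}$ with no boundary conditions. The rate in (b) is the minimax rate in two dimensions. The range includes the inhomogeneous classes with $p<2$, and some with $p<1$. The prior depends on none of $s$, $p$, and $V$.

## 5. SUMMARY AND FUTURE WORK

On a complete dyadic lattice and under (H), the first-order GMRF on the log variances is as good as any other hyperprior at every surface with bounded increments. The comparison is in regret, up to a constant factor and a term of order $\log n$. The same oracle bounds the posterior error. These results support Pareto priors for both smoothing parameters.

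Our proofs do not treat empty cells or irregular designs, pointwise error, or coverage of credible sets. We give no rate faster than $n^{-2/3}$ for smoothness classes with $s>2$. The constants are not optimized, and we do not know whether the logarithm in Theorem 1(b) is needed.

## APPENDIX: PROOFS

### A.1 PRELIMINARIES

Let $\theta$ collect the hyperparameters. Given $\theta$ and $y$, the average of $z$ is $N(\bar y,\sigma^2/n)$ and is independent of the centered part of $z$. The posterior of $\theta$ and of that centered part depends only on the centered data. We therefore work in $\mathcal H$ and restore the average at the end of Section A.4.

Under $\mathbb P_\theta$, $z=Gw$ with $w\sim N(0,\operatorname{diag}v)$, and $y=z+\sigma\varepsilon$ with $\varepsilon$ standard normal on $\mathcal H$. Distances $|x-x'|$ between sites are in the maximum norm.

For $W\sim N(\mu,S)$ and $a,r,t>0$, the exponential Markov inequality gives

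$$\mathbb P(\|W\|^2\le r)\le e^{ar/2}\det(I+aS)^{-1/2}\exp\{-\tfrac a2\mu'(I+aS)^{-1}\mu\},\tag{A.1}$$

$$\mathbb P(\|W-\mu\|^2>2\operatorname{tr}S+4\|S\|t)\le e^{-t}.\tag{A.2}$$

Every element of $\mathcal H$ is $Lu$ for a unique $u$ with $u(o)=0$, and then $\langle Gw,Lu\rangle=\langle w,u\rangle$. Hence, with $0/0=0$,

$$\beta(v)=\min_w\Big\{\|z_0-Gw\|^2+\sum_x\frac{w_x^2}{v_x}\Big\}=\max_{u(o)=0}\frac{\langle z_0,Lu\rangle^2}{\|Lu\|^2+\sum_xv_xu(x)^2}.\tag{A.3}$$

For a dyadic square $Q$, let $L_Q$ be its graph Laplacian. Let $P_Q$ be the orthogonal projection onto functions that are affine on $Q$ and zero elsewhere. Its entries are at most $C/|Q|$ in absolute value. Let $s_Q(u)^2$ be the sum of squares of all pure and mixed second differences of $u$ whose stencils lie in $Q$.

**Fact 1.** (a) $\sum s_Q(u)^2\le\|Lu\|^2$ *for any family of disjoint squares.* (b) $\max_Q|u-P_Qu|\le C\ell_Qs_Q(u)$. (c) $\max_Qu-\min_Qu\le C\ell_Q\|L_Qu\|$.

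**Proof:** Let $D_1,D_2$ be the first differences. The matrices $L_i=D_i'D_i$ commute and sum to $L$. So $\|Lu\|^2=\|L_1u\|^2+\|L_2u\|^2+2\|D_1D_2u\|^2$, which gives (a).

On a square of side $\ell$, apply $\max|a|\le\ell^{-1}\|a\|_1+\|Da\|_1$ in each coordinate and then Cauchy–Schwarz:

$$\max|r|\le\ell^{-1}\|r\|+\|D_1r\|+\|D_2r\|+\ell\|D_1D_2r\|.$$

For (b), subtract an affine function from $u$ so that the remainder $r$ and both $D_ir$ have mean zero. The Poincaré inequality gives $\|D_ir\|\le C\ell s_Q$ and $\|r\|\le C\ell^2s_Q$. Finally, $u-P_Qu=r-P_Qr$ on $Q$, and $P_Q$ is bounded in the supremum norm.

For (c), let $r$ be $u$ minus its mean. Use $\|r\|\le C\ell^2\|L_Qu\|$, the bound $\|D_ir\|^2\le\langle r,L_Qr\rangle$, and (a) on $Q$. □

By duality, Fact 1 gives

$$\|Gw\|^2\le Cn\|w\|_1^2\ \text{ for all }w,\qquad\|Gw\|^2\le C|Q|\,\|w\|_1^2\ \text{ if }\operatorname{supp}w\subset Q,\ P_Qw=0.\tag{A.4}$$

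A *mesh* $\mathcal T$ is a partition of $\Lambda$ into dyadic squares, called cells. Put $P_{\mathcal T}=\sum_{Q\in\mathcal T}P_Q$. Under $\mathbb P_\theta$, the covariance $S$ of $G(I-P_{\mathcal T})w$ satisfies

$$\operatorname{tr}S\le C\sum_{Q\in\mathcal T,\,|Q|>1}|Q|v(Q),\qquad\|S\|\le C\max_{Q\in\mathcal T,\,|Q|>1}|Q|v(Q).\tag{A.5}$$

The first bound is (A.4) applied to $(I-P_Q)e_x$. The second follows from $(Lu)'S(Lu)=\sum_xv_x(u-P_{\mathcal T}u)(x)^2$ and Fact 1.

Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that is even in each coordinate, equals one on $[-\frac12,\frac12]^2$, and vanishes outside $(-1,1)^2$. The *images* $x^*$ of a site $x$ in a square form its orbit under reflections in the four sides, taken halfway between lattice lines. On functions invariant under these reflections, the graph Laplacian of the square is the five-point Laplacian. So for $1\le d\le m$, the bump $u_{x,d}=\sum_{x^*}\chi((\cdot-x^*)/d)$ on $\Lambda$ satisfies

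$$0\le u_{x,d}\le C,\quad u_{x,d}(x)\ge1,\quad u_{x,d}(x')=0\ \text{ if }|x'-x|\ge d,\quad\|Lu_{x,d}\|^2\le C/d^2.\tag{A.6}$$

### A.2 VARIANCE FIELDS AND MESHES

The parent of a heavy square is heavy. Let $\mathcal T(v)$ be the mesh obtained by splitting every heavy square with more than one site. It has at most $3N(v)$ cells, each of them light or a single site. Summing over depths gives, for any dyadic $Q$,

$$\sum_{Q'\subset Q}\min\{1,|Q'|v(Q')\}\le\sum_{j\ge0}\min\{4^j,4^{-j}|Q|v(Q)\}\le C\{|Q|v(Q)\}^{1/2}.\tag{A.7}$$

Partitions of this kind go back to Birman and Solomjak (1967). The ordering used in the proof of (b) below is the one used for Cholesky factors by Schäfer, Sullivan, and Owhadi (2021).

**Fact 2.** *Let* $v\ge0$.

(a) $\Psi(v)\le C\sum_{Q\in\mathcal T}\{1+|Q|v(Q)\}$ *for every mesh* $\mathcal T$. *Hence* $\Psi(v)\le CN(v)$ *if* $v\le1$.

(b) $N(v)\le C\{\Psi(v)+\log n\}$.

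(c) $N(Av)\le C\sqrt A\,N(v)$ *for* $A\ge1$.

(d) *If* $v\le1$, *then* $\operatorname{tr}\Sigma_v\le Cn^2$ *and* $\mathrm{df}(v)\le\Psi(v)\le C\,\mathrm{df}(v)\log n$.

**Proof:** (a) Call the cells and their ancestors *nodes*. There are at most $2|\mathcal T|$ nodes. For each node let $\zeta_Q=|Q|P_Qw$, a vector in a space of dimension at most three. With $\hat Q$ the parent of $Q$,

$$P_{\mathcal T}w=P_\Lambda w+\sum_{\text{nodes }Q\ne\Lambda}(I-P_{\hat Q})P_Qw.$$

Thus $GP_{\mathcal T}w=U\zeta$ for a linear map $U$. Each block of $U$ has norm at most $C$ by (A.4), so $\operatorname{tr}UU'\le C|\mathcal T|$.

Let $Y=Gw+\varepsilon$ and $Z=\zeta+g$, with $g$ an independent standard normal vector. Since $\operatorname{Cov}(Z\mid Y)\ge I$, Fischer's inequality gives

$$e^{\Psi(v)}\le\det\operatorname{Cov}(Y,Z)=\det\operatorname{Cov}(Y-UZ,Z)\le\det\operatorname{Cov}(Y-UZ)\,\det\operatorname{Cov}Z.$$

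Here $Y-UZ=\varepsilon+G(I-P_{\mathcal T})w-Ug$. By (A.5) and $\log\det(I+S)\le\operatorname{tr}S$, the logarithm of the first factor obeys the required bound.

For the second factor, replace $Z_Q$ at each node that is not a cell by

$$Z_Q-4P_Q\sum_{\hat Q'=Q}Z_{Q'}=g_Q-4P_Q\sum_{\hat Q'=Q}g_{Q'}.$$

This change of variables has determinant one, and the new blocks have bounded covariance. At a cell, $\log\det\operatorname{Cov}Z_Q\le\mathbb E\|\zeta_Q\|^2\le C|Q|v(Q)$. Fischer's inequality completes the proof.

(b) Let $Q_i$, of sides $\ell_i$, be the minimal heavy squares. They are disjoint. If $x_i\in Q_i$ is drawn with probabilities proportional to $v$, then $v\ge\mathbb E\sum_i\ell_i^{-2}e_{x_i}$. Since $\Psi$ is increasing and concave, some choice of the $x_i$ satisfies $\Psi(v)\ge\Psi(\sum_i\ell_i^{-2}e_{x_i})$.

Add $x_0=o$ with $\ell_0=1$. Starting from $x_0$, go through the points in order of nondecreasing $\ell_i$, and keep $x_i$ if it is at distance at least $\ell_i$ from all points kept so far. Distinct kept points satisfy $|x_i-x_j|\ge\max(\ell_i,\ell_j)$. Each discarded $x_i$ is within $\ell_i$ of a kept $x_j$ with $\ell_j\le\ell_i$.

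Relabel the kept points $x_0=o,x_1,\dots$ so that each is as far as possible from its predecessors. Let $d_i$ be that distance, with $d_0=m$. Then $d_i$ is nonincreasing and $d_i\ge\ell_i$.

A heavy square of side $\ell$ is within $\ell$ of a kept $x_j$ with $\ell_j\le\ell$. By the ordering, $|x_j-x_i|<\ell$ for some $i$ with $d_i\ge\ell$. Either $i=j$ or the separation applies, so $\ell_i\le\ell$. The number of heavy squares of side $\ell$ is therefore at most $C\,\#\{i:\ell_i\le\ell\le d_i\}$. Summing over $\ell$,

$$N(v)\le C\log n+C\sum_{i\ge1}\{1+\log(d_i/\ell_i)\}.$$

By (A.6), $Lu_{x_i,d_i}$ is orthogonal to $Ge_{x_j}$ for $j<i$, has inner product at least one with $Ge_{x_i}$, and has norm at most $C/d_i$. So $Ge_{x_i}$ is at distance at least $cd_i$ from the span of its predecessors. Apply Gram–Schmidt to the vectors $Ge_{x_i}/\ell_i$, each extended by its own new unit coordinate. This gives $\Psi(v)\ge\sum_{i\ge1}\log(1+cd_i^2/\ell_i^2)$, and (b) follows.

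(c) A square that is heavy for $Av$ is heavy for $v$ or lies in a light cell of $\mathcal T(v)$. Apply (A.7) to $Av$ in each light cell.

(d) The trace bound is (A.4). Then apply $\lambda/(1+\lambda)\le\log(1+\lambda)\le\{1+\log(1+\lambda)\}\lambda/(1+\lambda)$ to each eigenvalue. □

Taking $v\equiv1$ in (2.3) shows that $K\le Cn+\|Bz_0\|^2$. So $R\le Cn$ in all our theorems.

**Fact 3.** *Suppose* $\|Bz_0\|_\infty\le V$. *Then* $K\le C_0\{N(v)+\beta(v)\}$ *for all* $v\ge0$. *For each* $\nu\ge1$ *there is* $c_\nu>0$ *such that, for all* $\theta$,

$$\mathbb P_\theta\{\|z-z_0\|^2+N(v)\le c_\nu K\}\le e^{-\nu K}.$$

**Proof:** Let $w$ attain the minimum in (A.3). On $\Lambda^\circ$ we have $w=Lz_0+L(Gw-z_0)$. Fewer than $N(v)$ sites have $v_x>1$, and $\|L\|\le8$. The sum of $w_x^2$ over those sites is therefore at most $2V^2N(v)+128\beta(v)$. Hence $\beta(v\wedge1)\le C\{N(v)+\beta(v)\}$. Also $N(v\wedge1)=N(v)$, so Fact 2(a) gives the first claim. We may take $C_0\ge1$.

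Let $A=8C_0\nu$. If $c_\nu$ is small and $N(v)\le c_\nu K$, then Fact 2(c) and the first claim give $\beta(Av)\ge K/(2C_0)$. Apply (A.1) to $z-z_0$ with $a=A$ and $r=K/(4C_0)$. □

### A.3 PRIOR MASS UNDER THE FREE FIELD

Let $v^*$ attain the minimum in (2.3). Two squares *touch* if their distance is at most one. The next construction is the standard balancing of a quadtree (de Berg et al. 2008, chap. 14).

**Fact 4.** *There is a mesh* $\mathcal T$ *with* $|\mathcal T|\le CR$ *such that* $\{o\}$ *is a cell,* $|Q|v^*(Q)\le1$ *for every cell, and the sides of touching cells differ by a factor of at most two. There is also a function* $h\ge1$ *with* $\ell_Q/2\le h\le\ell_Q$ *on each cell and* $(\log h)'M(\log h)\le16|\mathcal T|$.

**Proof:** Let $\mathcal I$ consist of the dyadic squares with more than one site that are heavy for $v^*$ or contain $o$. It is closed under taking parents, and $|\mathcal I|\le CR$ by Fact 2(b). Let $\mathcal I^+$ consist of the dyadic squares that touch a member of $\mathcal I$ of the same size. Then $|\mathcal I^+|\le9|\mathcal I|$.

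Suppose $Q'$ touches $Q\in\mathcal I$ and both have side $\ell$. Any dyadic square of side $2\ell$ that touches $Q'$ also touches the parent of $Q$, so it belongs to $\mathcal I^+$. Therefore $\mathcal I^+$ is closed under taking parents. Split all its members to obtain $\mathcal T$, which refines $\mathcal T(v^*)$. The same observation shows that a child of $Q'$ cannot touch a cell of side $2\ell$ or more.

Let $\ell(x)$ be the side of the cell containing $x$, and put $h(x)=\min_{x'}\{\ell(x')+|x-x'|\}$. Sites within $\ell(x)/2$ of $x$ lie in cells of side at least $\ell(x)/2$, so $\ell(x)/2\le h(x)\le\ell(x)$. Since $h$ is 1-Lipschitz, the energy of $\log h$ is at most $4\sum_xh(x)^{-2}\le16|\mathcal T|$. □

For the rest of this section, $Q$ ranges over the cells other than $\{o\}$. Let $\alpha_Q=\mathbf 1_Q/|Q|$, and pin the cell averages of the free field softly by setting

$$M_*=M+\sum_Q\alpha_Q\alpha_Q',\qquad\Gamma=M_*^{-1}.$$

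For $x\in Q$, let $d_x$ be the distance from $x$ to $\mathbb Z^2\setminus Q$.

**Fact 5.** *Let* $Q$ *have side* $\ell$. *With absolute constants,*

$$\Gamma(x,x)\le\frac1{2\pi}\log\ell+C\log\frac{2\ell}{d_x}\qquad(x\in Q).$$

*If* $\ell\ge8$ *and* $x,x'\in Q$ *have* $d_x,d_{x'}\ge\ell/8$, *then*

$$\Gamma(x,x')=\frac1{2\pi}\log\frac{\ell}{1+|x-x'|}+O(1).$$

**Proof:** Let $G_Q^D$ be the inverse of $4I$ minus the adjacency matrix of $Q$. Deleting the edges between cells lowers $M_*$. In the other direction, $\Gamma_{QQ}\ge\{(M_*)_{QQ}\}^{-1}$ and $M_{QQ}\le(G_Q^D)^{-1}$. In the positive semidefinite order, therefore,

$$G_Q^D-G_Q^D\alpha_Q\alpha_Q'G_Q^D\ \le\ \Gamma_{QQ}\ \le\ L_Q^++\mathbf 1\mathbf 1'.\tag{A.8}$$

This settles the case $\ell<8$. Let $\ell\ge8$, and write $k(x,x')=(2\pi)^{-1}\log\{\ell/(1+|x-x'|)\}$.

We use three properties of the potential kernel $\mathfrak a$ of simple random walk on $\mathbb Z^2$ (Lawler and Limic 2010, secs. 4.4 and 4.6):

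- The graph Laplacian of $-\mathfrak a/4$ is the unit mass at the origin, and $\mathfrak a(0)=0$.
- $\mathfrak a(x)=(2/\pi)\log\|x\|+\text{const}+O(\|x\|^{-2})$.
- $4G_Q^D(x,x')=\mathbb E\,\mathfrak a(X_{\rm exit}-x')-\mathfrak a(x-x')$, where $X_{\rm exit}$ is the exit point from $Q$ of the walk started at $x$.

Hence $0\le G_Q^D\le k+C$, so $G_Q^D\alpha_Q$ has bounded entries. Also $G_Q^D(x,x')=k(x,x')+O(1)$ when $d_{x'}\ge\ell/8$.

For the right side of (A.8), sum over the images of $x$ with respect to $Q$:

$$\psi(x')=\sum_{x^*}\chi\Big(\frac{x'-x^*}{\ell}\Big)\Big\{\frac{\log\ell}{2\pi}-\frac{\mathfrak a(x'-x^*)}4\Big\}.$$

At most nine terms contribute on $Q$. Where the cutoff varies, each term is a fixed smooth function of $(x'-x^*)/\ell$ plus $O(\ell^{-2})$. So $L_Q\psi=e_x+O(\ell^{-2})$ uniformly on $Q$, and $\psi$ has bounded mean. Fact 1(c), applied to $\psi-L_Q^+e_x$, gives $L_Q^+(x,x')=\psi(x')+O(1)$. Images other than $x$ are at distance at least $d_x$ from $Q$, so

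$$|L_Q^+(x,x')-k(x,x')|\le C\log(2\ell/d_x).$$

The first claim follows. On the sites with $d_x\ge\ell/8$, both outer matrices in (A.8) equal $k+O(1)$. There, $\Gamma_{QQ}$ minus the left matrix is positive semidefinite with bounded diagonal, so its entries are bounded. This proves the second claim. □

Define a trial distribution for the variance field by

$$\log v=\mu+X,\qquad X\sim N(0,\Gamma/\eta),\qquad\mu=-(4+\kappa/2)\log h,\qquad\kappa=\frac1{2\pi\eta}.\tag{A.9}$$

The variance $h^{-4}$ corresponds to bandwidth $h$, and the extra power offsets the growth of $\mathbb Ee^{X}$. The next fact says that each cell receives neither too much variance nor too little.

**Fact 6.** *There is an absolute constant* $\eta_0\ge1$ *such that the following holds under* (A.9) *for* $\eta\in[\eta_0,e\eta_0]$. *Each cell has* $\mathbb E\,|Q|v(Q)\le C$. *There are also random variables* $Y_Q\ge0$ *with* $\mathbb EY_Q\le C$ *and*

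$$|Q|^{-1}\max_Qu^2\le Y_Q\Big\{s_Q(u)^2+\sum_{x\in Q}v_xu(x)^2\Big\}\qquad\text{for all }u.\tag{A.10}$$

**Proof:** Write $\ell=\ell_Q$. By Fact 5, $\mathbb Ev_x\le C\ell^{-4}(\ell/d_x)^{1/2}$ once $\eta_0$ is large. Summing over $Q$ gives the first claim. If $\ell<8$, the $\log v_x$ have bounded means and variances, and $Y_Q=\sum_{x\in Q}1/v_x$ serves.

Let $\ell\ge8$. Cut $Q$ into an $8\times8$ array of blocks, and let $S_1,S_2,S_3$ be the blocks in positions $(2,2)$, $(2,7)$, and $(7,2)$. Any points $x_i\in S_i$ span a triangle of area at least $c\ell^2$. So an affine function is bounded on $Q$ by $C$ times its largest absolute value at these points. Choose $x_i$ to minimize $|u|$ on $S_i$, so that $u(x_i)^2\le\sum_Qvu^2/v(S_i)$. Fact 1(b) then gives (A.10) with

$$Y_Q=C\Big(1+\sum_iZ_i^{-1}\Big),\qquad Z_i=|Q|v(S_i).$$

It remains to bound $\mathbb EZ^{-1}$ for one block $S$. We use the convexity argument of Talagrand, as applied to polymers by Carmona and Hu (2002). For $x,x'\in S$, Fact 5 gives

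$$\mathbb Ev_x\ge c\ell^{-4},\qquad\mathbb Ev_xv_{x'}\le C\ell^{-8}\Big(\frac{\ell}{1+|x-x'|}\Big)^{\kappa}.$$

Put $W=\ell^4\sum_{x,x'\in S}v_xv_{x'}\Gamma(x,x')/\eta\ge0$. Since $\kappa\le1$, we obtain $\mathbb EZ\ge c$, $\mathbb EZ^2\le C$, and $\mathbb EW\le C$.

Write $X=(\Gamma/\eta)^{1/2}g$ with $g$ standard normal. Then $\log Z$ is convex in $g$, and its squared gradient is $W/Z^2$. By the Paley–Zygmund and Markov inequalities, there is a set $\mathcal A$ of probability at least $c$ on which $\log Z\ge-C$ and $\|\nabla\log Z\|\le C$. Convexity gives

$$\log Z(g)\ge-C-C\operatorname{dist}(g,\mathcal A)\qquad\text{for every }g.$$

The Gaussian inequality $\mathbb E\exp\{\operatorname{dist}(g,\mathcal A)^2/4\}\le1/\mathbb P(\mathcal A)$ of Maurey (1991) now yields $\mathbb EZ^{-1}\le C$. □

**Fact 7.** *Under* (H), *the set* $\Theta_0=\{1\le\sigma^2\le1+1/n,\ \Psi(v)+\beta(v)\le CR\}$ *has prior mass at least* $e^{-CR}$.

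**Proof:** *Step 1: the trial fields fit.* Let $w^*$ attain the minimum in (A.3) for $v^*$, and put $a_Q=|Q|\,\|w^*\mathbf 1_Q\|_1^2$. Cauchy–Schwarz and $|Q|v^*(Q)\le1$ give $\sum a_Q\le K$. If $u(o)=0$, then

$$|\langle z_0,Lu\rangle|\le\|z_0-Gw^*\|\,\|Lu\|+\sum_Qa_Q^{1/2}|Q|^{-1/2}\max_Q|u|.$$

By (A.10), Fact 1(a), and (A.3), it follows that $\beta(v)\le2K+2\sum a_QY_Q$. Facts 2(a) and 6 then give $\mathbb E\{\Psi(v)+\beta(v)\}\le CR$ under (A.9).

*Step 2: the cost of pinning.* Let $\phi=\log v$, whose average over $\Lambda^\circ$ is $\bar\phi=-\log\delta$. Let $f_\eta(\phi)\propto\exp(-\eta\phi'M\phi/2)$ be the density under which $\bar\phi$ has Lebesgue measure and $\bar\phi\mathbf 1-\phi$ follows (2.2). If $q_\eta$ is the density of $X$, then $f_\eta\ge\mathcal Zq_\eta$, where

$$\mathcal Z=\int f_\eta(\phi)\exp\Big\{-\frac\eta2\sum_Q(\alpha_Q'\phi)^2\Big\}\,d\phi.$$

With $k=|\mathcal T|-1$, $\mathcal Z$ equals $(2\pi/\eta)^{k/2}$ times the density at zero of the vector $(\alpha_Q'\phi+g_Q)_Q$, where the $g_Q$ are independent $N(0,1/\eta)$.

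Take a spanning tree of the graph that joins cells linked by a lattice edge. Change variables to one root coordinate and the $k-1$ differences along the tree. The Jacobian is one. The root coordinate has Lebesgue measure given the differences, and the differences are centered Gaussian.

For linked cells, $(\alpha_Q'\phi-\alpha_{Q'}'\phi)^2\le C\phi'M\phi$. To see this, apply the Poincaré inequality to the larger cell, and to the rectangle formed by the smaller cell and its mirror image in the larger. Each difference therefore has variance at most $C/\eta$. Hadamard's inequality gives $\mathcal Z\ge e^{-C|\mathcal T|}$.

*Step 3: the cost of the shift.* Fact 4 gives $\mu'M\mu\le CR$. Since $M\le M_*$, also $\operatorname{Var}(\mu'MX)\le\mu'M\mu/\eta$. Each $\alpha_Q'X$ has variance at most $1/\eta$, and hence so has $\bar X$. With probability at least $1/2$ under (A.9), therefore,

$$\Psi(v)+\beta(v)\le CR,\qquad|\mu'MX|\le CR,\qquad|\bar X|\le C.$$

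On this event,

$$f_\eta(\mu+X)=f_\eta(X)\exp(-\eta\mu'MX-\eta\mu'M\mu/2)\ge e^{-CR}q_\eta(X),$$

and $|\bar\phi|\le\frac94\log n+C$.

In the coordinates $(\log\tau,\log\eta,\phi)$, the prior density is $f_\eta(\phi)$ times the density in (H), evaluated at $(-\bar\phi-\log\tau,\ \bar\phi+\log\eta)$. For $\eta\in[\eta_0,e\eta_0]$ and $1\le\sigma^2\le1+1/n$, this point lies in $[-3\log n,3\log n]^2$. Integrating gives $\Pi(\Theta_0)\ge cn^{-A_0-1}e^{-CR}$. □

Let $p_\theta$ be the density of $y$ under $\mathbb P_\theta$. For $\theta\in\Theta_0$ and $y=z_0+\varepsilon$,

$$\log\frac{p_\theta(y)}{p_0(y)}\ge-\frac12\{1+\Psi(v)+\beta(v)\}-\langle\varepsilon,(I+\Sigma_v)^{-1}z_0\rangle,$$

and $\|(I+\Sigma_v)^{-1}z_0\|^2\le\beta(v)$. The set $\Theta_0$ has finite prior mass. Jensen's inequality over it gives $\log(p_\Pi/p_0)\ge-CR-\langle\varepsilon,b\rangle$ for a fixed vector $b$ with $\|b\|^2\le CR$. Hence, for a constant $C_1$,

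$$\mathbb E_0\log(p_0/p_\Pi)\le C_1R,\qquad\mathbb P_0(p_\Pi/p_0<e^{-C_1R})\le e^{-R}.\tag{A.11}$$

Only $\Theta_0$ was used, so (A.11) also holds for $\Pi_B$. Its normalization costs $\log(4\log n)$.

### A.4 PROOF OF THEOREM 1

For a mesh $\mathcal T$, let $F_{\mathcal T}$ be the orthogonal projection onto the span of $z_0$ and the range of $GP_{\mathcal T}$. Its rank is at most $4|\mathcal T|$. Define

$$\mathcal E_t=\{y:\|F_{\mathcal T}(y-z_0)\|^2\le16(|\mathcal T|+t)\text{ for every mesh }\mathcal T\}.$$

A mesh is coded by one bit per node, so at most $4^k$ meshes have $k$ cells. By (A.2), for $t\ge1$,

$$\mathbb P_0(\mathcal E_t^c)\le\sum_{k\ge1}4^ke^{-2k-4t}\le e^{-t}.$$

The finest mesh shows that $\|y-z_0\|^2\le16(n+t)$ on $\mathcal E_t$.

**Fact 8.** *For each* $\nu\ge1$ *there is* $C_\nu\ge1$ *such that, for all* $z_0$, $\sigma>0$, $v\ge0$, *and* $\log n\le t\le\nu n$,

$$\mathbb P_\theta\big[\mathcal E_t\cap\{\sigma>C_\nu\ \text{ or }\ \|z-z_0\|^2+N(v)>C_\nu t\}\big]\le e^{-\nu t}.$$

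**Proof:** By (A.1), $\mathbb P_\theta(\mathcal E_t)\le e^{8(n+t)}\sigma^{-(n-1)}$. This is at most $e^{-\nu t}$ once $\sigma$ exceeds a constant $\sigma_\nu$.

Write $N=N(v)$, and let $F$ and $P$ belong to $\mathcal T(v)$. Since $(I-F)z=(I-F)G(I-P)w$, (A.5) shows that the covariance of $(I-F)z$ has trace at most $CN$ and norm at most $C$. For $A\ge1$, Fischer's inequality and Fact 2(b) and (c) give

$$\log\det(I+F\Sigma_vF/A)\ge\Psi(v/A)-CN/A\ge cN/\sqrt A-\log n-CN/A.$$

Apply (A.1) to $F(y-z_0)$ with $a=1/A$:

$$2\log\mathbb P_\theta(\mathcal E_t)\le C(N+t)/A-cN/\sqrt A+\log n.$$

For a large absolute constant $A$, the right side is at most $Ct-cN$. So the claim holds when $N>C'_\nu t$ for a suitable $C'_\nu$.

Finally, let $\sigma\le\sigma_\nu$ and $N\le C'_\nu t$. Since $Fz_0=z_0$,

$$\|z-z_0\|^2\le2\|F(y-z_0)\|^2+2\sigma^2\|F\varepsilon\|^2+\|(I-F)z\|^2.$$

On $\mathcal E_t$ the first term is at most $32(3N+t)$. By (A.2), the other two exceed a large multiple of $t$ with probability at most $e^{-\nu t}$. □

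We next deal with the improper prior on $\tau$. Put $\omega=\sigma^2+1/\delta=(1+1/\xi_1)/\tau$. Given $(\xi_1,\xi_2)$, $\log\omega$ has Lebesgue measure under the prior.

Under $\mathbb P_\theta$, $(By)_x$ is centered normal with variance between $\sigma^2+v_x$ and $20(\sigma^2+v_x)$. Because $\mathbf 1'\gamma=0$, one such variance is at most $20\omega$ and one is at least $\omega$. For any $a>0$, it follows that

$$\mathbb P_\theta\{|(By)_x|\ge a\text{ and }|(By-Bz_0)_x|\le a^{-2}\text{ for all }x\}\le20a^{-2}\min(\omega,\omega^{-1/2}).\tag{A.12}$$

The bound is integrable against $d\omega/\omega$. As $a\to0$, these events exhaust almost all $y$. So $p_\Pi(y)<\infty$ almost everywhere, for any proper prior on $(\xi_1,\xi_2)$.

**Fact 9.** *Let* $S$ *be an event in* $(\theta,z,y)$ *with* $\sup_\theta\mathbb P_\theta(S\cap\mathcal E_R)\le e^{-(C_1+2)R}$. *Then* $\mathbb E_0\Pi(S\mid y)\le Ce^{-R}$.

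**Proof:** Let $\mathcal E'$ be the intersection of $\mathcal E_R$ with the event in (A.12) for $a=e^{-2R}$. Then $\mathbb P_0(\mathcal E')\ge1-Ce^{-R}$. By (A.11) and Bayes' formula,

$$\mathbb E_0\Pi(S\mid y)\le Ce^{-R}+e^{C_1R}\int\mathbb P_\theta(S\cap\mathcal E')\,d\Pi(\theta).$$

The region $|\log\omega|\le(2C_1+10)R$ has prior mass $CR$, and there we use the hypothesis. By (A.12), the integral over the remaining region is at most $Ce^{-(C_1+1)R}$. □

**Proof of Theorem 1(a):** Recall that $R\le Cn$. Facts 8 and 9, with $t=R$ and $\nu$ large, give the first assertion for the centered surface. They also give $\mathbb E_0\Pi(\sigma>C\mid y)\le Ce^{-R}$. The average of $z$ adds $(\sigma g+g')^2$ to the squared error, where $g$ and $g'$ are standard normal. On $\sigma\le C$, this exceeds $CR$ with probability at most $Ce^{-R}$.

The centered spline $z_\theta=\mathbb E(z\mid\theta,y)$ has norm at most $\|y\|$. If $\|z_\theta-z_0\|^2>CR$, then by symmetry $\|z-z_0\|^2>CR$ with conditional probability at least $1/2$. By Jensen's inequality,

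$$\|\hat z-z_0\|^2\le CR+2(\|y\|+\|z_0\|)^2\,\Pi(\|z-z_0\|^2>CR\mid y).$$

Fact 2(d) gives $\|z_0\|^2\le Cn^2K\le Cn^3$, and $e^{-R}\le n^{-6}$. By Cauchy–Schwarz, the last term has bounded expectation. Restoring the average adds one to the risk. □

**Proof of Theorem 1(b):** Restoring the average only increases the error, so we stay in $\mathcal H$. Since $R\le7K$, Facts 3 and 9 give the first assertion.

By (A.2), Fact 9 also applies to $\{\sigma<\sigma_*,\ \|y-z\|^2>n/16\}$ for a small constant $\sigma_*\le1$. Moreover, $\|y-z_0\|^2\ge n/4$ with $\mathbb P_0$-probability tending to one. So, apart from an event of small probability, $\sigma<\sigma_*$ implies $\|z-z_0\|^2\ge n/16\ge cK$.

Under the joint law of the data and a posterior draw, one of the events

$$\{\|z-z_0\|^2\ge cK\},\qquad\{N(v)\ge cK,\ \sigma\ge\sigma_*\}$$

therefore has probability at least $1/4$. In the first case we are done. On the second event, Fact 2(b) and (d) and $K\ge C\log n$ give

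$$\operatorname{tr}\operatorname{Cov}(z\mid\theta,y)\ge\sigma_*^2\,\mathrm{df}(v\wedge1)\ge\frac{c\,\Psi(v\wedge1)}{\log n}\ge\frac{cK}{\log n}.$$

The conditional expected squared error is at least this trace. □

### A.5 PROOFS OF THEOREMS 2 AND 3

**Fact 10.** *If* $0\le T\le n$ *and* $\Pi'\{N(v)+\beta(v)\le T\}\le e^{-T}$, *then* $\operatorname{Reg}(\Pi';z_0)\ge cT-C\log n$.

**Proof:** Take $\nu=1$ in Fact 8 and $t=T/(8C_\nu)$. Regret is nonnegative, so we may assume $t\ge\log n$.

If $N(v)>T/2$, Fact 8 gives $\mathbb P_\theta(\mathcal E_t)\le e^{-t}$. If $\beta(v)>T/2$, (A.1) gives $\mathbb P_\theta(\|z-z_0\|^2\le T/4)\le e^{-T/8}$, and then Fact 8 gives $\mathbb P_\theta(\mathcal E_t)\le2e^{-t}$. So $\mathcal E_t$ has probability at most $3e^{-t}$ under $p_{\Pi'}$, and at least $1/2$ under $p_0$. The data-processing inequality gives $\operatorname{Reg}(\Pi';z_0)\ge(t-\log3)/2-\log2$. □

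**Proof of Theorem 2:** The upper bound is (A.11). For $T=cK$ with $c$ small, we have $T\le n$, and the set in Fact 10 is empty by Fact 3. □

**Proof of Theorem 3(a):** Choose a power of two $\ell$ with $\ell^2\asymp\log n$. Take a dyadic square, the *patch*, that avoids $o$ and consists of $k\asymp\sqrt n$ squares of side $\ell$. Let $x_j$ be a central site of the $j$th square, and put $w_0=\sum_je_{x_j}$ and $z_0=Gw_0$. The choice $v=w_0$ gives

$$K\le CN(w_0)+k\le C(k\log\ell+\log n)\le C\sqrt n\log\log n.$$

Suppose that at least $k/2$ of these squares are light for a field $v$. In (A.3), take for $u$ the sum of the bumps $u_{x_j,\ell/4}$ over the light squares. By (A.6), $\beta(v)\ge ck\ell^2$.

Let $T=c'k\log n$ with $c'$ small. Then $N(v)+\beta(v)\le T$ requires two things: at least $k/2$ squares of the patch are heavy, and at most $T$ squares of side $\ell$ are heavy in all of $\Lambda$.

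Condition on the unordered values of $v$, so that their arrangement is a uniform random permutation. The coordinates of such a permutation are negatively associated, and so are increasing functions of disjoint sets of coordinates (Joag-Dev and Proschan 1983). The indicators that the squares of side $\ell$ avoiding $o$ are heavy are thus negatively associated, with a common mean $q$.

If $q\le n^{-1/4}$, the first requirement has probability at most $2^kq^{k/2}\le e^{-T}$. If $q>n^{-1/4}$, the Chernoff bound shows that the second has probability at most $\exp(-cn^{3/4}/\log n)\le e^{-T}$. Apply Fact 10. □

**Proof of Theorem 3(b):** Let $x=(m/2,m/2)$ and $z_0=Ge_x$. The choice $v=e_x$ gives $K\le C\log n$.

Write $\gamma=\eta^{-1/2}g$, where $g$ follows (2.2) with unit precision. Outside an event of prior probability $\exp(-cn^{1/3})$,

$$\xi_2\ge n^{-1/3},\qquad\|g\|_\infty\le n^{1/5},\qquad\|g\|_1\ge cn.$$

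The first bound is the inverse gamma tail. The second holds because effective resistances in $\Lambda^\circ$, and hence the variances of $g$, are $O(\log n)$. For the third, note that $\|M\|\le8$. The differences of $g$ across $n/4$ disjoint edges then have covariance at least $I/4$, so their joint density is at most one. An $\ell^1$ ball of radius $cn$ in that dimension has volume at most $e^{-n}$ when $c$ is small.

We show that these three bounds force $N(v)+\beta(v)>n^{1/3}$. For $D\ge1$, a light cell $Q$ contains at most $\min(|Q|,D/|Q|)\le\sqrt D$ sites where $v\ge1/D$. Hence

$$\#\{x':v_{x'}\ge1/D\}\le3N(v)\sqrt D.\tag{A.13}$$

Suppose $\eta<n^{2/5}$. Then $\delta=\eta/\xi_2\le n^{11/15}$. Since $\mathbf 1'g=0$, at least $cn^{4/5}$ sites have $g\le0$, and there $v\ge1/\delta$. So (A.13) gives $N(v)\ge cn^{13/30}$.

Suppose instead that $\eta\ge n^{2/5}$ and $N(v)\le n^{1/3}$. Then $|\gamma|\le1$, and (A.13) with $D=\max(1,e\delta)$ gives $\delta\ge cn^{4/3}$. Thus $v\le Cn^{-4/3}$ everywhere. The bump $u_{x,d}$ with $d=n^{1/3}$ in (A.3) gives $\beta(v)\ge cn^{2/3}$.

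Fact 10 with $T=cn^{1/3}$ completes the proof. □

### A.6 PROOFS OF THE COROLLARIES

**Proof of Corollary 1:** We have $\mathbb EK(z_0)\le\Psi(v)+\mathrm{df}(v)\le2\Psi(v)$. Apply Theorem 1(a) on the event $\|Bz_0\|^2\le6n$. Its complement has probability at most $e^{-n}$ by (A.2). There the centered error is at most $\|y\|+\|z_0\|$, whose fourth moment is polynomial in $n$. The last inequality of the corollary is Fact 2(d). □

**Proof of Corollary 2:** By Theorem 1(a) and Fact 3, it suffices to bound $N(v)+\beta(v)$ for one field $v$. The sum $\mathcal D(v)=\sum_Q\min\{1,|Q|v(Q)\}$ over all dyadic squares is subadditive in $v$, and $N\le1+\mathcal D$.

(a) Let $T=\|Bz_0\|_1$ and $v=(T/n)^{1/3}|Bz_0|$. By (A.7) and (A.3), both $\mathcal D(v)$ and $\beta(v)$ are at most $Cn^{1/3}T^{2/3}$.

(b) The counting below follows tree approximation (Cohen et al. 2001). Expand $f$ in sufficiently smooth, compactly supported orthonormal wavelets, with the scaling functions included at level zero. Keep the $O(4^j)$ terms at level $j$ that meet the unit square. Let $a_{jk}$ be $\sqrt n$ times the absolute coefficients.

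The coefficients at level $j$ have $\ell^p$ norm at most $C2^{-j(s+1-2/p)}$ (Triebel 2006). By Hölder's inequality we may assume $p\le2$. Put $\rho=n^{1/(s+1)}=4^{j_0}$ and $\epsilon=(s+1)p-2>0$. Then $p>2/3$ and

$$\sum_ka_{jk}^p\le C\rho\,2^{-\epsilon(j-j_0)}.\tag{A.14}$$

Discard the terms with $a_{jk}\le1$. Pixel averaging maps $L^2$ to $\mathbb R^n$ with norm at most $\sqrt n$. The squared error in $z_0$ is thus at most $\sum_j\min(C4^j,\sum_ka_{jk}^p)\le C\rho$.

Consider a remaining term, of size $a$ and level $j$, and put $\ell=\max(1,m2^{-j})$. Let $w$ be the restriction to $\Lambda^\circ$ of the Laplacian of its pixel averages. Then $w$ is supported in $O(1)$ dyadic squares of side $\ell$, and $\|w\|_1\le Ca/\ell$. Indeed, for $j\le J$ there are $O(\ell^2)$ interior entries of size $O(a\ell^{-3})$ and $O(\ell)$ boundary entries of size $O(a\ell^{-2})$. For $j>J$ there are $O(1)$ entries of size $O(a)$.

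Assign this term the field $a^{1/3}|w|/\ell$, and let $v$ be the sum of these fields. By (A.3) and Cauchy–Schwarz at each site,

$$\beta(v)\le C\rho+C\sum_{a_{jk}>1}a_{jk}^{2/3}.$$

By (A.7), squares of side at most $\ell$ contribute at most $Ca^{2/3}$ per term to $\mathcal D$.

For $j>j_0$, the sum of $a_{jk}^{2/3}$ over the remaining terms is bounded by (A.14). For $j\le j_0$, Hölder's inequality bounds it by $C4^j2^{2(s+1)(j_0-j)/3}$. Both series sum to at most $C\rho$, the second because $s<2$.

It remains to count the larger squares. If $k_j$ terms remain at level $j$, their supports meet at most $C\sum_{r\le j}\min(4^r,k_j)$ of these squares. For $j\le j_0$ this is at most $C4^j$. For $j>j_0$, (A.14) bounds it by $C\rho\,2^{-\epsilon(j-j_0)}(1+j-j_0)$. The total is again at most $C\rho$. Hence $K\le Cn^{1/(s+1)}$. □
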